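# Block-Sparse Phase Retrieval via Deflated Block Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^n$ with $k$ nonzero blocks of length $B$, out of $N=n/B$ blocks, is to be recovered from the magnitudes of $m$ Gaussian measurements. The efficient solvers known for this model, including compressive reweighted amplitude flow, are guaranteed to work when $m\gtrsim k^2B\log(mn)$. This paper develops a solver called *deflated block shrinkage* (DBS), whose sample complexity is an explicit function $\Gamma$ of the block energies. This function never exceeds $k^2(B+\log N)$, and it is of order $k(B+\log N)$ already when the sorted energies decay like $b^{-1/2}$. When $k\le N^{1/2-\epsilon_0}$, a low-degree lower bound matches $\Gamma$ up to a constant for every energy profile with $\Gamma>16k(B+\log N)$. For a broad class of signals, DBS finds the support from fewer measurements than there are nonzero entries. A lattice solver then recovers these signals in polynomial time from $kB+1$ measurements, the smallest number possible.

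## I. Introduction

Detectors in crystallography, astronomy and diffraction imaging record the strength of a wave and lose its phase. Phase retrieval is the problem of reconstructing a signal from such data. With Gaussian measurements, Wirtinger flow [2] and reweighted amplitude flow [3] solve it from a number of samples roughly proportional to the dimension. For signals with $k$ nonzero entries, thresholded versions of these methods need about $k^2\log n$ samples [4], [5].

Nonzero entries often occur in blocks. For $k$ blocks of length $B$, order $k(B+\log(N/k))$ measurements determine the signal stably [7], but the efficient guarantees are much weaker. Block CoPRAM [6] uses order $k^2B\log(mn)$ measurements. Zhang, Wang, Giannakis and Chen [1, Thm. 2] prove linear convergence of compressive reweighted amplitude flow (CRAF) at the same sample size, provided each nonzero block holds a fraction of order at least $1/k$ of the energy. We know of no better published guarantee for an efficient solver that uses the block structure.

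Later progress concerns $B=1$. Anchoring the initialization at a large entry gives order $k\log n\,\|x\|_2^2/\|x\|_\infty^2$ samples [8], [9]. The best signal-dependent bound we know is that of Xu, Zhang and Wang [10], for complex measurements:
$$\min_p\ \max\{p^2/W_p^2,\ k/W_p\}\,\log n, \tag{1}$$
where $W_p$ is the energy fraction of the $p$ largest entries. Approximately sparse signals are treated in [11], and low-degree evidence for the $k^2$ barrier is given in [12].

This paper improves [1, Thm. 2] in three ways.

1. The sample size $k^2B\log(mn)$ is replaced by a function $\Gamma\le k^2(B+\log N)$ of the block energies, with no assumption on the smallest block (Theorem 2). Within the signal class of [1], the saving reaches a factor of order $k\min\{B,\log N\}$.
2. The function $\Gamma$ is matched, profile by profile and up to a constant, by a lower bound for polynomials of logarithmic degree (Theorem 3).
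3. For many signals in the class of [1], exactly $kB+1$ measurements suffice in polynomial time (Corollary 1).

The function $\Gamma$ does not arise from a scalar bound by writing $B+\log N$ for $\log n$. Estimating a block in white noise takes energy of order $B+\log N$, while locating it takes only $\sqrt{B\log N}+\log N$. Blocks between these two levels can be located but only weakly estimated. They have no counterpart for $B=1$, and both bounds must account for them.

Several ingredients are borrowed. Signed sample weights and the refinement step come from [1], and anchoring from [8], [9]. Iterative support growth appears in sparse principal component analysis [13], [14]. Block James–Stein shrinkage [15], [16] and the gap between detection and estimation [17] are classical. Our iteration is a nonlinear relative of Golub–Kahan bidiagonalization [18], analyzed by Gaussian conditioning [19], [20]. The lower bound uses the low-degree framework [21] and an annealed overlap computation in the spirit of [22].

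Section II states the problem. Section III presents the algorithm and the theorems, and Section IV works out examples. Proofs are in Section V, and Section VI concludes.

As for notation, $\|\cdot\|$ is the Euclidean or operator norm. The projectors onto a subspace $\mathcal V$ and its orthogonal complement are $P_{\mathcal V}$ and $P_{\mathcal V}^\perp$. We write $\operatorname{unit}(v)=v/\|v\|$ and $\operatorname{dist}(z,x)=\min\|z\pm x\|$. The letters $c,C$ denote positive numerical constants that may change between lines.

## II. Block-Sparse Phase Retrieval

Let $x\in\mathbb R^n\setminus\{0\}$ consist of $N\ge3$ blocks $x_b\in\mathbb R^B$. Its block support $\mathcal S=\{b:x_b\ne0\}$ has at most $k\le N$ elements. The data are
$$\psi_i=|a_i^\top x|,\qquad 1\le i\le m,$$
together with the independent vectors $a_i\sim\mathcal N(0,I_n)$, which form the rows of $A$. The signal is fixed before $A$ is drawn.

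The *block energies* are $w_b=\|x_b\|^2/\|x\|^2$, and the largest is $w_{\max}\ge1/k$. Fix a confidence parameter $L\ge\log N$, and put
$$\beta=B+L,\qquad \tau=\sqrt{\beta L},\qquad \kappa=\tau/\beta<1 .$$

**Definition 1.** For $s,s_0\in(0,w_{\max}]$, let
$$\Phi(s)=\sum_{b:\ w_b>\kappa s}w_b\min\{w_b,s\},\qquad 
\Gamma(s_0)=\frac{\beta}{\min\Big\{w_{\max}^2,\ \min\limits_{s_0\le s\le w_{\max}}\Phi(s)\Big\}} .$$
The *complexity* of $x$ is $\Gamma=\Gamma(1/k)$.

The inner minimum is attained because $\Phi$ is lower semicontinuous. Moreover,
$$w_{\max}s\le\Phi(s)\le s,\qquad\text{so that}\qquad k\beta\le\Gamma\le k\beta/w_{\max}\le k^2\beta. \tag{2}$$

## III. Deflated Block Shrinkage

DBS consists of an initialization and a refinement. The initialization uses three disjoint batches of $m_0=2\lfloor m/6\rfloor$ measurements.

### A. Block-Sparse Initialization

*1) Spectral seed.* For a batch with matrix $A_r$, let $D_r$ be diagonal, with entry $+1$ on the half of the rows with larger $\psi_i$ and $-1$ on the other half. Thus $D_r$ is orthogonal and has trace zero. Put $M_r=A_r^\top D_rA_r$. The batch index is dropped in the following lemma.

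**Lemma 1.** Let $\|x\|=1$, $y=Ax$ and $\theta=y^\top Dy/m_0$. Fix a subspace $\mathcal V$ of dimension $d$, and let $m_0\ge C(d+L)$. With probability at least $1-Ce^{-3L}$,
$$\|y\|^2\le1.01m_0,\qquad \tfrac12\le\theta\le1.01, \tag{3}$$
and $\|P_{\mathcal V}(M-\theta m_0xx^\top)P_{\mathcal V}\|\le C\sqrt{m_0(d+L)}$.

*Proof.* We have $\Pr(|y_i|\le0.7)>0.51$. So with probability $1-Ce^{-cm_0}$, half of the $|y_i|$ are at most $0.7$ and $\|y\|^2/m_0\in[0.99,1.01]$. Then $\theta\ge0.99-0.49$, which gives (3).

Condition on $y$. For a fixed unit vector $v$, we have $Av=\langle v,x\rangle y+\sigma g$ with $\sigma\le1$ and $g$ standard Gaussian. Hence
$$v^\top(M-\theta m_0xx^\top)v=2\sigma\langle v,x\rangle\, y^\top Dg+\sigma^2g^\top Dg .$$
By Lemma 3(a) in the Appendix and the Gaussian tail bound, this is $O(\sqrt{m_0(d+L)})$ with probability $1-4e^{-3(d+L)}$. A union bound over a $\frac14$-net of the unit sphere of $\mathcal V$, of size at most $9^d$, finishes the proof. ∎

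The seed $u_1$ maximizes $u^\top M_1u$ over unit vectors supported on one block. It uses whole diagonal blocks of $M_1$, whereas the marginals of [1], [6] use only diagonal entries.

*2) Support recovery.* Let $K$ be a sufficiently large numerical constant. For $v\in\mathbb R^n$ put $T_b=\|v_b\|^2-B$, and say that block $b$ *passes* if $T_b\ge K\tau$. Define
$$\eta(v)_b=\begin{cases}T_b\,v_b/\|v_b\|^2,& b\text{ passes},\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 2.** Let $v=f+g$, where $f$ is fixed, $g\sim\mathcal N(0,P)$, and $P$ is an orthogonal projector of corank at most $10L$. Put $r_b=\|f_b\|^2$. With probability at least $1-CNe^{-3L}$, the following hold.

(a) Every block with $r_b\ge2K\tau$ passes, and no block with $r_b<K\tau/2$ passes.

(b) $\langle\eta(v),f\rangle\ge\frac14\|\eta(v)\|^2$, and $\|\eta(v)\|^2\ge\frac18\sum_{b:\,r_b\ge2K\tau}r_b\min\{1,r_b/\beta\}$.

*Proof.* The covariance of $g_b$ has norm at most one and trace in $[B-10L,B]$. With the stated probability, all blocks therefore satisfy
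$$\big|\|g_b\|^2-B\big|\le C\tau,\qquad |\langle f_b,g_b\rangle|\le3\sqrt{Lr_b}.$$
Since $L\le\tau$, this gives $|T_b-r_b|\le r_b/4+C_0\tau$ for a numerical constant $C_0$.

Take $K\ge\max\{8C_0,72\}$. If $r_b<K\tau/2$, then $T_b<K\tau$. If $r_b\ge K\tau/2$, then $r_b/2\le T_b\le2r_b$. This proves (a).

A passing block has $r_b\ge36L$, so $\langle v_b,f_b\rangle\ge r_b/2\ge T_b/4$. Summing over passing blocks,
$$\langle\eta(v),f\rangle\ge\frac14\sum_b\frac{T_b^2}{T_b+B}=\frac14\|\eta(v)\|^2 .$$
Each summand is at least $r_b^2/(4(r_b+B))\ge\frac18r_b\min\{1,r_b/\beta\}$. ∎

The following heuristic explains Definition 1. Suppose $\|x\|=1$ and a unit vector $u$ has $m\langle u,x\rangle^2\approx\beta/s$. Then $Mu/\sqrt m$ resembles $\sqrt{\beta/s}\,x$ plus white noise. Blocks with $w_b\gtrsim\kappa s$ pass, and shrinkage retrieves a fraction $\min\{1,w_b/s\}$ of their energy. The new squared correlation is about $\Phi(s)/s$, which exceeds the old one when $m\Phi(s)\gtrsim\beta$.

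Splitting the data evenly among the rounds would cost a logarithmic factor. DBS instead reuses one batch and projects out all directions already explored.

> **Algorithm 1: Deflated Block Shrinkage (DBS)**
>
> 1. Let $u_1$ maximize $u^\top M_1u$ over unit vectors supported on one block. Set $\mathcal R_0=\{0\}$ and $J=\lceil\log_2(4N)\rceil$.
> 2. For $j=1,\dots,J$, with $\mathcal U_j=\operatorname{span}(u_1,\dots,u_j)$, compute
> $$p_j=\operatorname{unit}\big(P^\perp_{\mathcal R_{j-1}}A_2u_j\big),\qquad q_j=\operatorname{unit}\big(P^\perp_{\mathcal R_{j-1}+\mathbb Rp_j}D_2p_j\big),$$
> $$\mathcal R_j=\mathcal R_{j-1}+\operatorname{span}(p_j,q_j),\qquad u_{j+1}=\operatorname{unit}\big(P^\perp_{\mathcal U_j}\,\eta(A_2^\top q_j)\big).$$
> Leave the loop if a vector to be normalized is zero.
> 3. Let $\hat{\mathcal S}$ contain every block that passes in $M_3u_j/\|A_3u_j\|$ for at least one computed $u_j$.
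> 4. Let $\hat d$ be a top unit eigenvector of $M_1$ restricted to the blocks in $\hat{\mathcal S}$, padded with zeros. Set $z^0=\|\psi\|\,\hat d/\sqrt m$.
> 5. Iterate (4) below on all $m$ measurements.

Steps 1–4 use neither $k$ nor the energies.

**Theorem 1.** Let $0<s_0\le w_{\max}$ and $0<\delta\le1$. If $m\ge C\,\Gamma(s_0)/\delta$, then with probability at least $1-Ce^{-L}$,
$$\{b:\ w_b\ge\delta\kappa s_0\}\subseteq\hat{\mathcal S}\subseteq\mathcal S .$$

### B. Refinement by Reweighted Gradient Steps

Let $\mathcal H_k^B$ keep the $k$ blocks of largest norm and zero the rest [25]. The refinement is the CRAF iteration, with the parameter values used in the experiments of [1]:
$$z^{t+1}=\mathcal H_k^B\Big(z^t-\frac1m\sum_{i=1}^m\omega_i^t\big(a_i^\top z^t-\psi_i\operatorname{sgn}(a_i^\top z^t)\big)a_i\Big), \tag{4}$$
$$\omega_i^t=\max\Big\{0.1,\ \frac{|a_i^\top z^t|}{|a_i^\top z^t|+0.6\,\psi_i}\Big\}.$$

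**Theorem 2.** Let $x\neq0$ have at most $k$ nonzero blocks. If $m\ge C\,\Gamma$, then with probability at least $1-Ce^{-L}$ the iterates of Algorithm 1 satisfy
$$\operatorname{dist}(z^t,x)\le\delta_0\,(0.8)^t\,\|x\|,\qquad t=0,1,\dots,$$
where $\delta_0<1$ is a numerical constant.

Taking $L=\log(mN)$ gives failure probability $O(1/m)$, as in [1]. By (2), $m\ge Ck^2(B+\log(mN))$ then suffices for every signal. The initialization solves $N$ eigenproblems of size $B$ and one of size at most $kB$, and performs $O(\log N)$ matrix–vector products. Each refinement step costs $O(mn)$ operations.

### C. A Matching Low-Degree Bound

Fix energies $w_1,\dots,w_k$ with sum one. Draw a unit signal by placing these blocks at uniformly random distinct positions, with independent uniformly random directions.

For a set $\mathcal K\subset\{1,\dots,k\}$, disclose the positions of the blocks in $\mathcal K$, but not their directions. Let $A_{\mathcal K}$ hold the corresponding columns of $A$, let $X$ hold all other columns, and put $\mathcal O=(\psi,A_{\mathcal K})$.

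Let $\mathbb P$ be the law of $(\mathcal O,X)$. Let $\mathbb Q$ be the law obtained by replacing $X$ with an independent standard Gaussian matrix. Under $\mathbb Q$, the undisclosed blocks act as Gaussian noise inside the modulus. If they carry at least half the energy, any accurate recovery algorithm distinguishes $\mathbb P$ from $\mathbb Q$ by checking its output on a held-out measurement.

Define
$$\operatorname{Adv}_\ell=\sup_F\frac{|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|}{\sqrt{\operatorname{Var}_{\mathbb Q}F}} .$$
Here $F$ ranges over polynomials of degree at most $\ell$ in $X$, whose coefficients are *arbitrary* square-integrable functions of $\mathcal O$.

**Theorem 3.** Fix $\epsilon_0\in(0,\frac12)$, and let $L=\log N$ and $k\le N^{1/2-\epsilon_0}$. There is $c>0$, depending only on $\epsilon_0$, with the following property. For every profile with $\Gamma>16k\beta$, some set $\mathcal K$ of total energy at most $\frac12$ satisfies
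$$\operatorname{Adv}_\ell^2\le\frac1{N^{\epsilon_0}-1}\qquad\text{whenever}\quad L\le\ell\le m\le c\,\Gamma L/\ell .$$

Thus polynomials of degree $O(\log N)$, the usual proxy for polynomial time [21], fail at a constant fraction of the sample size in Theorem 2. In the remaining case $\Gamma\le16k\beta$, Theorem 2 uses $O(k(B+\log N))$ measurements. For $B\ge\log N$, that is optimal by counting unknowns.

## IV. Examples and Comparisons

The comparisons below are analytical. No simulations are reported.

*A bound from the largest block.* Every signal satisfies
$$\Gamma\le\max\big\{4k\beta,\ \beta/w_{\max}^2,\ 2k\tau/w_{\max}\big\}. \tag{5}$$
Indeed, blocks with $w_b>1/(2k)$ carry at least half the energy, so $\Phi(s)\ge1/(4k)$ for $1/k\le s\le1/(2\kappa k)$. For larger $s$, use $\Phi(s)\ge w_{\max}s$. The last term of (5) contains $\tau$, where the direct block analogue of [9] would contain $\beta$.

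*Power laws.* Let $w_b\propto b^{-\gamma}$ for $1\le b\le k$, with $0<\gamma<1$ fixed. Then $w_1\asymp k^{\gamma-1}$ and $w_k\asymp1/k$, so the hypothesis of [1] holds. For $w_k\le s\le w_1$,
$$\Phi(s)\ge s^2\,\#\{b:w_b\ge s\}\gtrsim (ks)^{2-1/\gamma}/k. \tag{6}$$
At $s=w_1$, the right side has order $w_1^2$. Together with (2), this gives $\Gamma\asymp k^{\max\{1,\,2-2\gamma\}}\beta$.

The table lists orders of growth for $B\ge L=\log N$.

| Block energies | Guarantee of [1] | Theorem 2 |
|---|---|---|
| all equal | $k^2B\log(mn)$ | $k^2B$ |
| $w_b\propto b^{-\gamma}$, $0<\gamma<\frac12$ | $k^2B\log(mn)$ | $k^{2-2\gamma}B$ |
| $w_b\propto b^{-\gamma}$, $\frac12\le\gamma<1$ | $k^2B\log(mn)$ | $kB$ |
| one block $k^{-1/2}$, the rest equal | $k^2B\log(mn)$ | $kB+k^{3/2}\sqrt{B\log N}$ |

*The scalar case.* Let $B=1$ and $L=\log n$. Entries with $w_b\ge W_p/(2p)$ carry energy at least $W_p/2$, and $w_{\max}\ge W_p/p$. Hence $\Phi(s)\ge W_p/(2k)$ for $1/k\le s\le W_p/(2p)$, and $\Phi(s)\ge W_p^2/(2p^2)$ for larger $s$. So $\Gamma$ never exceeds a constant times (1). For $\gamma=\frac12$, it has order $k\log n$, while (1) has order $k^{4/3}\log n$.

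*The smallest possible sample size.* Theorem 1 can locate all blocks before there are enough data to estimate them.

**Corollary 1.** Let $x$ have exactly $k$ nonzero blocks, each with $w_b\ge c_0/k$. Suppose one of the following holds, where $C'$ is large enough in terms of $c_0$ or $\gamma$, respectively:

(a) $w_{\max}\ge C'\big(k^{-1/2}+\sqrt{L/B}\big)$;

(b) the sorted energies satisfy $w_b\propto b^{-\gamma}$ with $\frac12<\gamma<1$, and $k\ge C'$, $B\ge C'L$.

If $m\ge kB/2$, then $\hat{\mathcal S}=\mathcal S$ with probability at least $1-Ce^{-L}$. If also $1\le\|x\|\le2$, then $\pm x$ can be recovered in polynomial time from $m=kB+1$ measurements, with probability $1-Ce^{-L}-o(1)$ as $kB\to\infty$.

*Proof.* Let $w_{\min}$ be the smallest nonzero energy. Apply Theorem 1 with $\delta=1$ and $s_0=\min\{w_{\max},w_{\min}/\kappa\}$. Both cases force $B\ge L$.

In case (a), (2) gives $\Gamma(s_0)\le\max\{\beta/w_{\max}^2,\ k\tau/(c_0w_{\max})\}$. In case (b), (6) gives $\Gamma(s_0)\lesssim k\beta\,(ks_0)^{1/\gamma-2}$, and $ks_0\gtrsim\min\{k^\gamma,\sqrt{B/L}\}$. Either way, $\Gamma(s_0)/(kB)$ is as small as required once $C'$ is large.

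For the second claim we use a known result [23], [24]. Lattice reduction recovers a fixed vector in $\mathbb R^d$ with norm in $[1,2]$ from $d+1$ noiseless Gaussian magnitudes. It runs in polynomial time and, with probability $1-o(1)$, is correct up to sign and an exponentially small error.

Run it on the columns in $\hat{\mathcal S}$. It succeeds whenever $\hat{\mathcal S}=\mathcal S$ and it succeeds on the fixed set $\mathcal S$, so a union bound permits reuse of the data. With probability $1-o(1)$, its output determines the signs of all $a_i^\top x$ up to a global flip. A linear solve then gives $\pm x$. ∎

With $m\le kB$, every sign pattern is consistent with some vector supported on $\mathcal S$. So $kB+1$ cannot be lowered, even if the support is known.

## V. Proofs

By homogeneity, $\|x\|=1$ throughout this section.

### A. Proof of Theorem 1

Put $C_1=72K/\delta$. Let $\varepsilon\le1/1032$ be a sufficiently small numerical constant. The constants in $O(\cdot)$ below do not depend on $\varepsilon$. By hypothesis, we may assume
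$$m_0\ge C_1\Gamma(s_0)/\varepsilon. \tag{7}$$
The vectors $u_j$ are orthonormal. Write
$$\alpha_j=\langle u_j,x\rangle,\qquad E_j=\sum_{i\le j}\alpha_i^2,\qquad x^{(j)}=P^\perp_{\mathcal U_j}x,\qquad \mathcal V_j=\mathcal U_j+\mathbb Rx,$$
with $\mathcal U_0=\{0\}$. Then $\|x^{(j)}\|^2=1-E_j$.

**Step 1: the seed.** Apply Lemma 1 to each block. By (7), every diagonal block of $M_1$ is within $\theta m_0w_{\max}/4$ of $\theta m_0x_bx_b^\top$ in operator norm. Comparing $u_1$ with the direction of the largest block gives
$$\alpha_1^2\ge w_{\max}/2. \tag{8}$$

**Step 2: the induction.** Condition on the first batch. In Steps 2–4, write $A,D$ for $A_2,D_2$. Reveal $y=Ax$, which determines $D$, and assume (3). Then reveal $Au_1,A^\top q_1,Au_2,\dots$ in order. Lemma 4 applies to this sequence.

Call $j$ *regular* if $u_j$ is defined, $\alpha_i^2\ge2\alpha_{i-1}^2$ for $2\le i\le j$, and
$$\|P_{\mathcal R_{j-1}}y\|^2\le8m_0E_{j-1}.$$
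The index $1$ is regular. Steps 3 and 4 prove the following claim.

*Claim.* If $j\le J$ is regular and $m_0\alpha_j^2<C_1\beta/s_0$, then $j+1$ is regular with conditional probability at least $1-CNe^{-3L}$.

Under these hypotheses, (7), (8) and $\Gamma(s_0)\ge\max\{\beta/s_0,\beta/w_{\max}^2\}$ imply
$$E_j\le2\alpha_j^2\le2\varepsilon,\qquad \sqrt{m_0L}\le\sqrt\varepsilon\,m_0|\alpha_j|\le\varepsilon m_0, \tag{9}$$
$$s:=\frac{C_1\beta}{m_0\alpha_j^2}\in[s_0,w_{\max}]. \tag{10}$$

**Step 3: the vectors $p_j$ and $q_j$.** Let $\Pi=P^\perp_{\mathcal R_{j-1}}$, whose corank is at most $2J\le10L$, and let $\tilde y=\Pi y$. Decompose
$$u_j=a\,x^{(j-1)}+u^\perp,\qquad u^\perp\perp\mathcal V_{j-1}.$$
Here $a=\alpha_j/(1-E_{j-1})=\alpha_j(1+O(\varepsilon))$, and $\sigma:=\|u^\perp\|=1-O(\varepsilon)$.

The space $\mathcal R_{j-1}$ contains $A\mathcal U_{j-1}$ and $q_1,\dots,q_{j-1}$. So $\Pi Ax^{(j-1)}=\tilde y$, and Lemma 4 gives, conditionally on the past,
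$$\tilde p:=\Pi Au_j=a\tilde y+\sigma h,\qquad h\sim\mathcal N(0,\Pi).$$
Since $\operatorname{tr}D=0$, we have $|\operatorname{tr}(\Pi D)|\le10L$. By Lemma 3(a) and the Gaussian tail bound, with probability $1-Ce^{-3L}$ each of
$$\|h\|^2-m_0,\qquad h^\top Dh,\qquad \tilde y^\top h,\qquad \tilde y^\top Dh$$
is $O(\sqrt{m_0L})$, and $\|(I-\Pi)Dh\|=O(\sqrt L)$.

Regularity gives $\|y-\tilde y\|\le4\sqrt{\varepsilon m_0}$, so $\tilde y^\top D\tilde y=(\theta+O(\sqrt\varepsilon))m_0$. Expanding $\tilde p$ and using (9), we get $\|\tilde p\|^2=m_0(1+O(\varepsilon))$. For $p_j=\tilde p/\|\tilde p\|$, the same expansions give
$$p_j^\top Dp_j=O(\varepsilon),\qquad \|(I-\Pi)Dp_j\|=O(\sqrt\varepsilon),$$
$$|y^\top p_j|\le2\sqrt{m_0}\,|\alpha_j|,\qquad \tilde y^\top Dp_j=(\theta+O(\sqrt\varepsilon))\sqrt{m_0}\,\alpha_j .$$

The vector $q_j$ is the normalization of $\Pi Dp_j-(p_j^\top Dp_j)p_j$, whose squared norm is
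$$1-\|(I-\Pi)Dp_j\|^2-(p_j^\top Dp_j)^2=1-O(\varepsilon).$$
Thus $y^\top q_j=(\theta+O(\sqrt\varepsilon))\sqrt{m_0}\,\alpha_j$. For small $\varepsilon$,
$$\tfrac13\sqrt{m_0}\,|\alpha_j|\le|y^\top q_j|\le2\sqrt{m_0}\,|\alpha_j|. \tag{11}$$
In particular, $\|P_{\mathcal R_j}y\|^2\le8m_0E_j$.

**Step 4: the vector $u_{j+1}$.** By construction, $q_j$ is orthogonal to $A\mathcal U_j$ and to the earlier $q_i$. Since $\mathcal V_j=\mathcal U_j\oplus\mathbb Rx^{(j)}$, Lemma 4 gives
$$v:=A^\top q_j=\lambda x^{(j)}+g,\qquad \lambda=\frac{y^\top q_j}{1-E_j},\qquad g\sim\mathcal N(0,P^\perp_{\mathcal V_j}),$$
conditionally on everything revealed before. By (10) and (11), $\lambda^2\ge8K\beta/s$.

Put $w_b'=\|x^{(j)}_b\|^2$ and apply Lemma 2(b). Provided the last sum below is positive, $u_{j+1}$ is defined and
$$\alpha_{j+1}^2\ge\frac{\langle\eta(v),x^{(j)}\rangle^2}{\|\eta(v)\|^2}\ge\frac{\|\eta(v)\|^2}{16\lambda^2}\ge\frac1{128}\sum_{b:\ \lambda^2w'_b\ge2K\tau}w_b'\min\Big\{1,\frac{\lambda^2w_b'}{\beta}\Big\}. \tag{12}$$

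A block with $w_b'<w_b/4$ has $\|x_b-x_b^{(j)}\|^2\ge w_b/4$. Such blocks therefore have total energy at most $4E_j$. Every other block with $w_b>\kappa s$ satisfies $\lambda^2w_b'\ge2K\tau$, and contributes at least $\frac14w_b\min\{1,w_b/s\}$ to the sum.

By (7) and (10), $\Phi(s)/s\ge\beta/(s\Gamma(s_0))\ge\alpha_j^2/\varepsilon$. So the right side of (12) is at least
$$\frac1{512}\Big(\frac{\Phi(s)}s-4E_j\Big)\ge\frac{1/\varepsilon-8}{512}\,\alpha_j^2\ge2\alpha_j^2>0 .$$
This proves the claim.

The index $J+1$ cannot be regular, since (8) would give $\alpha_{J+1}^2\ge2^J/(2N)>1$. Hence, outside the failure events, some computed $u_j$ satisfies
$$m_0\alpha_j^2\ge C_1\beta/s_0. \tag{13}$$

**Step 5: the final test.** Condition on the first two batches. Let $u$ be any computed vector, and let $\mathcal V=\operatorname{span}(x,u)$. The unit vector $q=D_3A_3u/\|A_3u\|$ is determined by $A_3P_{\mathcal V}$. Conditionally on that matrix,
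$$\frac{M_3u}{\|A_3u\|}=A_3^\top q=f+g,\qquad f=\frac{P_{\mathcal V}M_3u}{\|A_3u\|},\qquad g\sim\mathcal N(0,P_{\mathcal V}^\perp).$$
With probability $1-Ce^{-3L}$, Lemma 1 holds for $\mathcal V$ and $\|A_3u\|/\sqrt{m_0}\in[\frac12,\frac32]$. Then
$$f=\lambda x+\Delta,\qquad \lambda^2\ge m_0\langle u,x\rangle^2/9,\qquad \|\Delta\|\le C\sqrt L\le\tfrac12\sqrt{K\tau},$$
where the last inequality holds for $K$ large.

If $b\notin\mathcal S$, then $\|f_b\|^2\le K\tau/4$, and $b$ does not pass by Lemma 2(a). If $u$ satisfies (13) and $w_b\ge\delta\kappa s_0$, then $\lambda^2w_b\ge8K\tau$. In that case $\|f_b\|^2\ge2K\tau$, and $b$ passes.

The failure probabilities sum to $O(JNe^{-3L})=O(e^{-L})$. ∎

### B. Proof of Theorem 2

Recall from (2) that $m\ge Ck\beta$.

**Step 1: local contraction.** Put $\zeta=1/240$, and let $\gamma_0>0$ be a small numerical constant. With probability $1-Ce^{-cm}$, the following hold for every union $\Omega$ of at most $3k$ blocks and every set $I$ of at most $\gamma_0m$ rows:
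$$\Big\|\frac{A_\Omega^\top A_\Omega}m-\mathrm{Id}\Big\|\le\zeta,\qquad \|A_{I,\Omega}\|\le\zeta\sqrt m,\qquad \#\Big\{i:\psi_i\le\frac{\gamma_0}4\Big\}\le\frac{\gamma_0m}2. \tag{14}$$
The first two follow from Lemma 3(b) and a union bound over at most $N^{3k}(e/\gamma_0)^{\gamma_0m}$ choices. The third follows from Hoeffding's inequality.

Let $z$ be $k$-block-sparse, and let $h=z-x$ satisfy $\|h\|\le\delta_0:=\zeta\gamma_0^{3/2}/8$. With $\omega_i$ the weights at $z$, define
$$r_i=\omega_i\big(a_i^\top z-\psi_i\operatorname{sgn}(a_i^\top z)\big)-\tfrac58\,a_i^\top h .$$
Always $|r_i|\le2|a_i^\top h|$, because $\big||a_i^\top z|-\psi_i\big|\le|a_i^\top h|$.

Suppose $|a_i^\top h|\le\zeta\psi_i$. Then $a_i^\top z$ and $a_i^\top x$ have the same sign. The map $t\mapsto t/(t+0.6)$ equals $\frac58$ at $t=1$ and is 1-Lipschitz for $t\ge\frac12$. So $|\omega_i-\frac58|\le\zeta$, and $|r_i|\le\zeta|a_i^\top h|$.

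Every other row has $\psi_i\le\gamma_0/4$ or $|a_i^\top h|>\zeta\gamma_0/4$. Since $\|Ah\|^2\le2m\delta_0^2$, there are at most $\gamma_0m$ such rows. By (14),
$$\|r\|\le\zeta\|Ah\|+2\zeta\sqrt m\,\|h\|\le4\zeta\sqrt m\,\|h\|.$$

The next iterate is $z^+=\mathcal H_k^B(v)$ with $v=z-A^\top(\frac58Ah+r)/m$. Let $\Omega$ be the union of the block supports of $x$, $z$ and $z^+$. The vector $z^+$ is a best $k$-block-sparse approximation of the restriction $v_\Omega$. Therefore
$$\|z^+-x\|\le2\|v_\Omega-x\|\le2\Big(\frac38+\zeta\Big)\|h\|+2\sqrt{\frac{1+\zeta}m}\,\|r\|\le\Big(\frac34+12\zeta\Big)\|h\|=0.8\|h\|.$$
The same bound holds with $-x$ in place of $x$.

**Step 2: initialization.** Apply Theorem 1 with $s_0=1/k$ and a small numerical constant $\delta$. Then $\hat{\mathcal S}\subseteq\mathcal S$, and the missed blocks have total energy at most $\delta$.

Let $P$ project onto the blocks in $\hat{\mathcal S}$. Lemma 1, applied to the fixed subspace of vectors supported on $\mathcal S$, gives
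$$\big\|PM_1P/(\theta m_0)-xx^\top\big\|\le C\sqrt{(kB+L)/m_0}+2\sqrt\delta\le3\sqrt\delta .$$
Lemma 5 yields $\operatorname{dist}(\hat d,x)\le9\sqrt\delta$. Also $\big|\|\psi\|/\sqrt m-1\big|\le\sqrt\delta$ with probability $1-2e^{-cm}$. With $\delta=\delta_0^2/100$, the $k$-block-sparse vector $z^0$ satisfies $\operatorname{dist}(z^0,x)\le\delta_0$.

The event (14) is uniform in $z$, so Step 1 applies to every iterate. ∎

### C. Proof of Theorem 3

The directions of the disclosed blocks remain hidden even under $\mathbb Q$. We first bound how much $\mathcal O$ reveals about the contribution of the other blocks, and then insert this bound into a Hermite expansion. Note that $m\le c\Gamma$.

**Step 1: choice of $\mathcal K$.** We find sets $\mathcal H\subseteq\mathcal K$, with $\mathcal K$ of energy at most $\frac12$, such that
$$\mu=\sum_{b\in\mathcal H}w_b,\qquad V=\frac1B\sum_{b\in\mathcal K\setminus\mathcal H}w_b^2,\qquad \nu=\max_{b\notin\mathcal K}w_b$$
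satisfy
$$\mu\nu\le2\tau/\Gamma,\qquad V\le2/\Gamma,\qquad \nu^2\le\beta/\Gamma. \tag{15}$$

If $\Gamma=\beta/w_{\max}^2$, take both sets empty. Otherwise $\Phi(s)=\beta/\Gamma<1/(16k)$ for some $s\in[1/k,w_{\max}]$, and we take $\mathcal K=\{b:w_b>\kappa s\}$.

If $\mathcal K$ had energy above $\frac12$, its blocks with $w_b\ge1/(4k)$ would carry energy at least $\frac14$. This would force $\Phi(s)\ge1/(16k)$, a contradiction.

Take $\mathcal H=\{b:w_b\ge s\}$ if $B\ge L$. Take $\mathcal H=\mathcal K$ if $B<L$, in which case $\kappa>\frac12$. In both cases $\mu s\le2\Phi(s)$ and $V\le2\Phi(s)/\beta$. Finally, $\nu\le\kappa s$ and $s^2\le w_{\max}s\le\Phi(s)$. This proves (15).

**Step 2: two posterior samples.** Let $\bar x$ be the part of $x$ in $\mathcal K$, and put $E=\|\bar x\|^2\le\frac12$ and $\sigma^2=1-E$. Write the rest of $x$ as $\sigma v$ with $\|v\|=1$. Under $\mathbb P$,
$$y=Ax=A_{\mathcal K}\bar x+\sigma\xi,\qquad \xi=Xv\sim\mathcal N(0,I_m),$$
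and $v$ is independent of $(\mathcal O,\xi)$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal O$, and let $Z=\langle\xi,\xi'\rangle$. We claim
$$\|Z\|_{L^d}\le C\big(m\mu+\sqrt{md}\big),\qquad 1\le d\le m. \tag{16}$$

Let $U$ consist of $\bar x$ and the signs of $y$. It is independent of $\psi$, and together with $\mathcal O$ it determines $\xi$. Let $\mathbb E_0$ be expectation under the reference law in which $\psi$, $A_{\mathcal K}$, $U$ and a copy $U'$ are all independent. Primes denote quantities computed from $U'$.

By Bayes' rule, the density of $\mathcal O$ given $U$, relative to its reference law, is
$$\Lambda=\prod_{i=1}^m\Lambda_i,\qquad \Lambda_i=\sigma^{-1}e^{(y_i^2-\xi_i^2)/2}.$$
Let $\bar\Lambda>0$ be the average of $\Lambda$ over $U$. The joint law of $\mathcal O$ and two posterior samples has density $\Lambda\Lambda'/\bar\Lambda$, and under it $\mathbb E\,\bar\Lambda^{-1}=1$. By Cauchy–Schwarz,
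$$\big(\mathbb E\,e^{\lambda Z/2}\big)^2\le\mathbb E\big[\bar\Lambda e^{\lambda Z}\big]=\mathbb E_0\big[\Lambda\Lambda'e^{\lambda Z}\big]. \tag{17}$$

Fix $\bar x,\bar x'$ and put $\rho=\langle\bar x,\bar x'\rangle\in[-\frac12,\frac12]$. The last expectation then factors over the rows. Write $(A_{\mathcal K}\bar x)_1=\sqrt E\,g$ with $g$ standard normal, and let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula and its derivative in $g$ read
$$\Lambda_1=\sum_{j\ge0}E^{j/2}h_j(y_1)h_j(g),\qquad \xi_1\Lambda_1=\sigma\sum_{j\ge1}\sqrt j\,E^{(j-1)/2}h_j(y_1)h_{j-1}(g).$$
Averaging over the independent signs of $y_1$ and $y_1'$ keeps only even $j$. The correlation of $g$ and $g'$ is $\rho/E$. Hence
$$\mathbb E_0[\Lambda_1\Lambda_1']=\frac1{1-\rho^2},\qquad \mathbb E_0[\Lambda_1\Lambda_1'\xi_1\xi_1']=\frac{2\sigma^2\rho}{(1-\rho^2)^2}.$$
Both identities hold trivially when $E=0$.

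Let $|\lambda|\le0.1$. By Cauchy–Schwarz,
$$\mathbb E_0\big[\Lambda_1\Lambda_1'(\xi_1\xi_1')^2e^{|\lambda\xi_1\xi_1'|}\big]\le\mathbb E_0\big[\Lambda_1^2\xi_1^4e^{0.1\xi_1^2}\big]=\sigma^{-1}\mathbb E_{\mathbb P}\big[\xi_1^4\,e^{(y_1^2-\xi_1^2)/2+0.1\xi_1^2}\big].$$
Under $\mathbb P$, the variables $g,\xi_1$ are independent standard normals and $y_1=\sqrt E\,g+\sigma\xi_1$. The quadratic form $y_1^2-\xi_1^2$ in $(g,\xi_1)$ has eigenvalues $\pm\sqrt E$. So the exponent is at most $0.46(g^2+\xi_1^2)$, and the expectation is at most $C$.

The inequality $e^t\le1+t+t^2e^{|t|}$ now gives
$$\mathbb E_0\big[\Lambda_1\Lambda_1'e^{\lambda\xi_1\xi_1'}\big]\le e^{C(\rho^2+\lambda^2)} .$$

Next, average over $\bar x,\bar x'$. The blocks in $\mathcal H$ contribute at most $\mu$ to $|\rho|$. By Lemma 3(c), the other blocks contribute a centered sub-Gaussian variable with variance proxy $V$. Since $mV\le2c$, we get $\mathbb E\,e^{Cm\rho^2}\le2e^{2Cm\mu^2}$ for small $c$. By (17),
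$$\mathbb E\,e^{\lambda Z/2}\le2e^{Cm(\lambda^2+\mu^2)},\qquad |\lambda|\le0.1 .$$
For $0<\lambda\le0.1$ and $t\ge0$, it follows that
$$\Pr\Big(|Z|>\frac2\lambda\big(Cm(\lambda^2+\mu^2)+t\big)\Big)\le4e^{-t}.$$
Thus $\|Z\|_{L^d}\le C(m\lambda^2+m\mu^2+d)/\lambda$. The choice $\lambda=(\mu+\sqrt{d/m})/20$ proves (16).

**Step 3: Hermite expansion.** Expand $F$ in the orthonormal Hermite basis $h_\alpha(X)$, with coefficients depending on $\mathcal O$. The law of $\mathcal O$ is the same under $\mathbb P$ and $\mathbb Q$. Cauchy–Schwarz therefore gives
$$\operatorname{Adv}_\ell^2\le\sum_{1\le|\alpha|\le\ell}\mathbb E\big(\mathbb E_{\mathbb P}[h_\alpha(X)\mid\mathcal O]\big)^2 .$$
Recall that $h_\alpha(X)=\mathbb E_G(X+\mathrm iG)^\alpha/\sqrt{\alpha!}$ for an independent standard Gaussian matrix $G$. Split
$$X+\mathrm iG=(\xi+\mathrm iGv)v^\top+(X+\mathrm iG)(I-vv^\top).$$
Given $(\mathcal O,\xi,v,Gv)$, the second term is a centered circular complex Gaussian. Its nonconstant monomials have mean zero, so it can be dropped.

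Write each square as a product over two conditionally independent copies, and apply the multinomial theorem. This gives
$$\operatorname{Adv}_\ell^2\le\sum_{d=1}^\ell\frac1{d!}\ \mathbb E|\langle v,v'\rangle|^d\ \,\mathbb E\big|(\xi+\mathrm i\chi)^\top(\xi'+\mathrm i\chi')\big|^d. \tag{18}$$
Here $v'$ is an independent copy of $v$, and $\chi,\chi'$ are independent standard Gaussian vectors.

Apart from $Z$, the bilinear form in (18) has three terms. Each is, up to a unit factor, an inner product of two independent standard Gaussian vectors in $\mathbb R^m$, and so has $L^d$ norm $O(\sqrt{md})$ for $d\le m$. By (16), the whole form has $L^d$ norm at most $C(m\mu+\sqrt{md})$.

**Step 4: summation.** Condition on the positions of the blocks of $v$ and $v'$, and suppose exactly $j$ positions are shared. If $j=0$, then $\langle v,v'\rangle=0$. Otherwise $\langle v,v'\rangle$ is a sum of $j$ independent inner products of uniform unit vectors, with coefficients at most $2\nu$. By Lemma 3(c), its $L^d$ norm is at most $C\nu\min\{j,\sqrt{jd/B}\}$.

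By (15) and $md\le c\Gamma L$, we have $\nu(m\mu+\sqrt{md})\le3\sqrt c\,\tau$. Since $\tau\le\sqrt{BL}+L$,
$$\tau\min\{j,\sqrt{jd/B}\}\le\sqrt{jLd}+jL\le2(d+jL).$$
Use $d!\ge(d/e)^d$, and choose $c$ so that $C\sqrt c\le\epsilon_0/2$ below. Conditionally on the positions, the $d$-th term of (18) is then at most
$$\big[C\sqrt c\,(1+jL/d)\big]^d\le2^{-d}(1+\epsilon_0jL/d)^d\le2^{-d}N^{\epsilon_0j}.$$
The probability of at least $j$ shared positions is at most $\binom kj(k/N)^j\le N^{-2\epsilon_0j}$. Hence
$$\operatorname{Adv}_\ell^2\le\sum_{j\ge1}N^{-\epsilon_0j}=\frac1{N^{\epsilon_0}-1}.\qquad∎$$

## VI. Concluding Remarks

DBS recovers a block-sparse signal from $O(\Gamma)$ Gaussian magnitudes without knowing its energy profile. This removes the minimum-energy hypothesis of [1], replaces the product $B\log(mn)$ by a sum in the worst case, and saves powers of $k$ when the energies are uneven. The same quantity $\Gamma$ appears in the low-degree lower bound.

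The optimality statement has three limits. First, Theorem 3 concerns low-degree polynomials and does not exclude all efficient algorithms. Lattice methods are known to escape such bounds in some noiseless problems. Second, it assumes $k\le N^{1/2-\epsilon_0}$. Some such condition is needed, since dense solvers use only $O(NB)$ measurements. Third, when $B\ll\log N$ and $\Gamma\le16k\beta$, we do not show that the term $k\log N$ is necessary. Noisy and complex measurements are not treated here.

## Appendix: Supporting Lemmas

**Lemma 3** (standard; see [26]).

(a) For a symmetric matrix $H$ and a standard Gaussian vector $g$, with probability at least $1-2e^{-t}$,
$$|g^\top Hg-\operatorname{tr}H|\le C\big(\|H\|_F\sqrt t+\|H\|\,t\big).$$

(b) With probability at least $1-2e^{-t^2/2}$, a $p\times q$ standard Gaussian matrix has largest singular value at most $\sqrt p+\sqrt q+t$ and, if $p\ge q$, smallest singular value at least $\sqrt p-\sqrt q-t$.

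(c) The inner product $Y$ of two independent uniform unit vectors in $\mathbb R^B$ satisfies $\mathbb E\,e^{\lambda Y}\le e^{\lambda^2/(2B)}$ for all real $\lambda$.

**Lemma 4** (Gaussian conditioning [19], [20]). Let $A$ be a standard Gaussian matrix. Reveal finitely many products $Au$ or $A^\top q$, where each query vector is a function of the earlier answers. Let $\mathcal V$ and $\mathcal Q$ be the spans of the vectors $u$ and $q$ used so far. Given the answers, $P_{\mathcal Q}^\perp AP_{\mathcal V}^\perp$ has the law of $P_{\mathcal Q}^\perp GP_{\mathcal V}^\perp$ for a fresh standard Gaussian matrix $G$.

*Proof.* Use induction on the number of queries. The matrices $AP_{\mathcal V}$ and $P_{\mathcal Q}A$ are known. In orthonormal bases determined by the past, the next query reveals at most one column or one row of the remaining Gaussian matrix. The other entries are independent of it. ∎

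**Lemma 5** ([27, Cor. 1]). If $\|x\|=1$ and $H$ is symmetric, a top unit eigenvector $\hat d$ of $H$ satisfies $\operatorname{dist}(\hat d,x)\le2\sqrt2\,\|H-xx^\top\|$.
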